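# Training shallow ReLU networks on noisy data using mini-batches: which labels do we memorize and what does it cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer ReLU networks trained by full-batch gradient descent (GD) are known to interpolate noisy, high-dimensional data over a wide range of signal strengths. We show that in this range, from the same initialization and with the same step size per example, stochastic gradient descent (SGD) does not. Provided the batches are not too small, SGD fits every clean point and the corrupt points of its first mini-batch, and it never fits any other corrupt point. This holds for all time, for the hinge and logistic losses, for signals of any rank and for every noise rate $\varepsilon<1/2$. As a consequence SGD generalizes better than GD. Label noise multiplies its error exponent only by $1-\varepsilon$, as if the corrupt points had been deleted, whereas for GD the factor is at best $(1-2\varepsilon)^2$. With imbalanced classes, GD can have constant test error where that of SGD is exponentially small. For the hinge loss, polylogarithmic width and any batch size, we determine the number of memorized labels up to logarithmic factors. The upper bound on this number needs only a dimension nearly linear in the sample size.

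## 1 Introduction

Large neural networks can fit mislabeled training data and still predict well (Zhang et al., 2017), a phenomenon known as *benign overfitting*. For shallow ReLU networks, George et al. (2023) asked when overfitting occurs and when it is benign. They considered $n$ points in dimension $d\gg n^2$, each the sum of a signal of strength $\gamma$ and noise. Their results and those of Xu & Gu (2023) describe three regimes. Overfitting is harmful for $\gamma\lesssim1/\sqrt{nd}$ and benign for $1/\sqrt{nd}\ll\gamma\lesssim1/n$. The network ceases to fit the corrupt labels only when $\gamma\gtrsim1/n$.

These theorems concern full-batch GD, while networks are usually trained with mini-batches. For a small step size one might expect the distinction to be immaterial. We show that mini-batches replace almost all of the benign regime by one in which the network rejects the corrupt labels.

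The mechanism is as follows. A point can be fitted only by neurons whose output sign agrees with its label, and it can update a neuron only if it activates it. GD presents every point to the random initial network, so each point takes hold of about half the neurons it needs. SGD presents most points only after the neurons have learned from earlier batches, and a corrupt point then finds all the neurons it needs switched off. Our task is to show that they stay off forever, although the signal holding them off can be far smaller than the worst-case interference between points.

### 1.1 Contributions and related work

The closest works are George et al. (2023), for the hinge loss, and Frei et al. (2022) and Xu & Gu (2023), for the logistic loss. In their benign regime GD fits all labels. Karhadkar et al. (2024) and Hashimoto (2026) go beyond nearly orthogonal data for leaky ReLU networks, again with GD. In the convolutional model of Cao et al. (2022) and Kou et al. (2023), mini-batch SGD does interpolate (Chen et al., 2023). There signal and noise occupy separate patches, so the signal cannot switch off a neuron's response to the noise.

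Other routes to avoiding memorization include early stopping (Li et al., 2020), explicit sample selection (Han et al., 2018) and, in a regression model, gradient flow with $n\gtrsim d^3\log d$ (Boursier & Flammarion, 2025). Here plain SGD is run indefinitely with $n\ll d$. A generalization advantage for small batches is well documented empirically (Keskar et al., 2017; Jastrzębski et al., 2017; Smith et al., 2020). Advantages of SGD have been proved for constructed convex problems (Amir et al., 2021) and for a diffusion model of diagonal linear networks (Pesme et al., 2021). We know of no earlier result that identifies the labels memorized by SGD, or that separates it from GD in the present model.

1. **Which labels are memorized.** Theorem 3.1 shows that SGD memorizes exactly the corrupt labels of its first batch.
2. **What memorization costs.** Theorems 3.2 and 3.3 separate the test errors of SGD and GD, in the balanced model at every noise rate in $(0,1/2)$.
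3. **Any batch size and moderate dimension.** Theorems 3.5 and 3.6 count the memorized labels in terms of the batch size, signal strength, step size and initialization scale.

We borrow from George et al. (2023) the counting of updates, the notion of a carrier neuron, and the comparison of $x$ with $-x$ in lower bounds. Expanding the weights in the training points follows their work and that of Cao et al. (2022).

## 2 Preliminaries

### 2.1 Data model

The training sample consists of $n$ independent copies $(x_i,y_i)$ of
$$x=(\sqrt\gamma\,z,\ \sqrt{1-\gamma}\,\xi)\in\mathbb R^r\times\mathbb R^d,\qquad y=\beta\bar y .$$
Here $(z,\bar y)\in\mathbb S^{r-1}\times\{\pm1\}$ are the signal and the true label, $\xi$ is uniform on $\mathbb S^{d-1}$, and $\beta\in\{\pm1\}$ equals $-1$ with probability $\varepsilon<1/2$. These three ingredients are independent. We put $\theta=1-2\varepsilon$ and write $\mathcal S_T$ and $\mathcal S_F$ for the clean and corrupt indices. A test point is a fresh pair $(x,\bar y)$.

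Let $\mu_p=\mathbb E[z\,\mathbb 1(\bar y=p)]$. Our only condition on the signal is that, for a constant $\nu>0$,
$$p\,\bar y\,\langle z,\mu_p\rangle\ge\nu\quad\text{for } p=\pm1\text{ and all }(z,\bar y)\text{ in the support.}\tag{1}$$
For a centered signal, (1) says that the direction of the class means separates the classes with a margin. Let $\nu_*\ge2\nu$ be the infimum of $\bar y\langle z,\mu_1-\mu_{-1}\rangle$ over the support.

In the *rank-one model*, $r=1$, $z=\bar y$ and $\pi=\mathbb P(\bar y=-1)\le1/2$, so that $\nu=\pi$ and $\nu_*=1$. The case $\pi=1/2$ is the *balanced model*. It is the model of George et al. (2023), with random rather than fixed class sizes and corruptions.

### 2.2 Network architecture, optimization and initialization

With $\phi(q)=\max\{q,0\}$ and $p_j=(-1)^j$, the network after $t$ steps is
$$f(t,x)=\sum_{j=1}^{2m}p_j\,\phi(\langle w_j^{(t)},x\rangle).$$
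The $w_j^{(0)}$ are independent and uniform on the sphere of radius $\lambda>0$.

We allow any convex loss whose negative right derivative $g$ takes values in $[0,2]$ and satisfies $|g(q)-1|\le|q|$. This includes the hinge loss, with $g(q)=\mathbb 1(q<1)$, and the logistic loss $2\log(1+\exp(-q))$. Let $Q$ solve
$$Q(u)=\int_0^u g(Q(v))\,dv .$$
Explicitly, $Q$ is the inverse of $q\mapsto\int_0^q1/g$, continued as a constant once $g$ vanishes. It is nondecreasing, concave and $1$-Lipschitz, with $u-u^2/2\le Q(u)\le u$. For the hinge loss $Q(u)=\min\{u,1\}$, and for the logistic loss $Q(u)\sim\log u$ as $u\to\infty$.

The batch size $b$ divides $n$. In each epoch the sample is permuted independently and uniformly, then cut into batches. If $I_t$ is the batch at step $t\geq 0$, then
$$w_j^{(t+1)}=w_j^{(t)}+\eta p_j\sum_{i\in I_t}g\big(y_if(t,x_i)\big)\,\mathbb 1\big(\langle w_j^{(t)},x_i\rangle>0\big)\,y_ix_i .\tag{2}$$
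GD is the case $b=n$. Holding $\eta$ fixed as $b$ varies is the usual linear scaling of the learning rate. We index the points in the order of the first epoch, so the first batch is $B=\{1,\dots,b\}$.

### 2.3 Notation

Point $i$ is *visited* at step $t$ if $i\in I_t$. It *activates* neuron $j$ if $h_{ij}^{(t)}:=\langle w_j^{(t)},x_i\rangle>0$, and it *matches* $j$ if $y_i=p_j$. Unrolling (2) gives
$$w_j^{(t)}=w_j^{(0)}+p_j\sum_l\alpha^{(t)}_{lj}y_lx_l,$$
where the coefficients $\alpha_{lj}^{(t)}\ge0$ are nondecreasing in $t$. We write $\alpha_j=(\alpha_{lj})_l$. Separating a point's own contribution,
$$h_{ij}^{(t)}=p_jy_i\,\alpha_{ij}^{(t)}+F_{ij}^{(t)},\qquad F_{ij}^{(t)}:=h_{ij}^{(0)}+p_j\sum_{l\ne i}\alpha_{lj}^{(t)}y_l\langle x_l,x_i\rangle .\tag{3}$$
We call $F_{ij}$ the *field*. Training *terminates* if the coefficients are eventually constant. For the hinge loss every update adds $\eta$ to a coefficient, so bounded coefficients imply termination. At termination each point has zero loss or activates no neuron.

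For a failure probability $\delta\in(0,1/2)$, put
$$L=\log\frac{nmd}{\delta},\quad \rho=4\sqrt{\frac Ld},\quad \kappa=n\gamma,\quad \omega=n(\gamma+\rho),\quad R=n\gamma^2d .$$
The number of epochs begun before step $t$ is $e(t)=\lceil tb/n\rceil$, and $a_e:=Q(\eta me)/m$. Positive constants $c,C$ depend only on $\nu$, except in Section 3.3 and Appendix E, where they depend on $\varepsilon$. In hypotheses, $c$ is sufficiently small and $C$ sufficiently large.

## 3 Results

We sketch each argument here and give complete proofs in the appendices. Sections 3.1 and 3.2 use the standard setting for benign overfitting, namely nearly orthogonal data and a small initialization.

**Assumption 1.** $n\ge CL$, $\ m\ge C\log(n/\delta)$, $\ \omega\le c$, and $\lambda\le\eta\le\theta\kappa^2/m$.

The condition on $\omega$ amounts to $\gamma\le c/n$ and $d\ge Cn^2L$.

### 3.1 SGD memorizes its first batch and nothing else

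**Theorem 3.1.** *Let Assumption 1 hold, and suppose*
$$\theta^2\,b\,\min\{1,\gamma^2d\}\ge CL,\qquad \varepsilon b\le cn.\tag{4}$$
*With probability at least $1-\delta$ the following hold.*

1. *If $i\in\mathcal S_F\setminus B$, then at every step $t\ge1$ point $i$ activates no matching neuron. In particular $y_if(t,x_i)\le0$.*
2. *If $i\in\mathcal S_T\cup B$, then $y_if(t,x_i)\ge\frac14Q(\eta m\,e(t))$ whenever $e(t)>1/(10\kappa)$.*
3. *For the hinge loss, training terminates with zero loss on $\mathcal S_T\cup B$, and the other points activate no neuron. For the logistic loss, the loss on $\mathcal S_T\cup B$ tends to zero.*

For $b=n$ and $\varepsilon\le c$ we recover the interpolation proved by George et al. (2023). However, their theorem assumes $\gamma^2d\geq C\log(n/\delta)$, and then (4) also permits $b=O(L)$. With this batch size only logarithmically many of the roughly $\varepsilon n$ corrupt labels are fitted.

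*Proof sketch.* We show that after one step every field $F_{ij}$ has the sign $p_j\bar y_i$ given by the *true* label, and keeps it. For about $1/\kappa$ epochs the fields are smaller than a single update. The activations then follow an explicit table whose entries are independent across points, so concentration applies. Later the activations become irregular. By then the irregular part of each coefficient is $O(\kappa a_e)$, which changes a field by $O(\omega\kappa a_e)$, while the signal has order $\kappa a_e$. See Appendix C.

### 3.2 SGD generalizes better than GD

Let $\zeta=\omega+\varepsilon b/n+\sqrt{L/n}+L/R$. This is small under the hypotheses of Theorem 3.1.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, with probability at least $1-\delta$, for every $t$ with $e(t)>1/(10\kappa)$,*
$$\mathbb P\big(\bar yf(t,x)<0\big)\le\exp\Big(-(1-C\zeta)(1-\varepsilon)\frac{\nu_*^2R}{2}\Big),\qquad \mathbb P\big(\bar yf(t,x)\le0\big)\le\exp(-cR).$$

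In the rank-one model, $(1-\varepsilon)R/2$ is the error exponent of the linear classifier $\sum_{i\in\mathcal S_T}y_ix_i$, which requires knowing the clean set. GD pays for fitting the remaining points.

**Theorem 3.3.** *Let Assumption 1 hold with $b=n$ and the hinge or logistic loss. With probability at least $1-\delta$, the training loss tends to zero and the following hold for all sufficiently large $t$.*

1. *In the balanced model,*
$$\mathbb P\big(\bar yf(t,x)<0\big)\ge c\exp\Big(-\tfrac12\Big[\big(\theta+C\omega+C\sqrt{L/n}\big)\sqrt R+2\Big]^2\Big).$$
2. *In the rank-one model with $\pi\le\varepsilon/10$,*
$$\mathbb P\big(f(t,x)=0\mid\bar y=-1\big)\ge1-2m\exp(-cR).$$

*Proof sketch.* Under SGD each neuron is close to a multiple of the sum of the clean points of one class. Under GD every point receives nearly the same total weight. Thus $f(x)-f(-x)$ is close to the linear classifier $\sum_iy_ix_i$, whose signal is shrunk by $\theta$. If one class is rare, most points bearing its label are corrupt, and they turn its neurons toward the other class. See Appendices C and D.

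**Corollary 3.4.** *Under the hypotheses of Theorem 3.1, compare SGD and GD at large times, with the same data, initialization, $\eta$, and hinge or logistic loss. With probability at least $1-2\delta$ the following hold.*

1. *In the balanced model, fix $\varepsilon\in(0,1/2)$ and let $\zeta\to0$. Then $\mathbb P(\bar yf<0)$ is at most $\exp(-(1-\varepsilon-o(1))R/2)$ for SGD and at least $\exp(-((1-2\varepsilon)^2+o(1))R/2)$ for GD.*
2. *In the balanced model, take $d=n^4$, $\gamma=n^{-2}$, $m=1/\delta=n$, $n/b$ a large constant and $\theta=C\sqrt{\log (n)/n}$. Then $\mathbb P(\bar yf\le0)\le\exp(-cn)$ for SGD, while $\mathbb P(\bar yf<0)\ge n^{-O(1)}$ for GD.*
3. *In the rank-one model with $\pi\le\varepsilon/10$, the error $\mathbb P(\operatorname{sgn}f\ne\bar y)$ is at most $\exp(-cR)$ for SGD and at least $\pi/2$ for GD.*

Each statement follows by substitution in Theorems 3.2 and 3.3. In the third, GD fails by returning zero on the minority class.

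### 3.3 Any batch size and moderate dimension

We now take the balanced model with the hinge loss and fixed $\varepsilon\in(0,1/2)$, and drop both Assumption 1 and (4). Define
$$n_0=b+\frac1{\gamma^2d}+\frac{\lambda}{\eta\gamma\sqrt d},\qquad \Lambda=\log\frac{nmd}{\eta\delta}.$$
The three terms of $n_0$ count the points seen before the first step is complete, before the learned signal exceeds the learned noise, and before it exceeds the initialization.

**Theorem 3.5.** *Let $b,m\ge1$. Suppose $\eta,\lambda\le c/m$, $\ \gamma\le c/(mn)$, $\ d\ge Cm^4\Lambda^2n$ and $n\ge Cm^5\Lambda^3n_0$. With probability at least $1-\delta$, training terminates and the following hold at termination.*

1. *With at most $O(m^3\Lambda^3n_0)$ exceptions, clean points have zero loss and corrupt points activate no neuron.*
2. *$\mathbb P(\bar yf\le0)\le\exp(-cR)$.*

**Theorem 3.6.** *Let $b,m\ge1$. Suppose $\eta,\lambda\le c/m$ and $\omega\le c$. With probability at least $1-\delta$, training terminates with zero loss on at least $c\min\{n_0,n\}-CL$ corrupt points.*

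Where both theorems apply and the width is polylogarithmic, SGD memorizes $n_0$ labels up to logarithmic terms, and $n_0$ does not involve $n$. For $b=1$ and $\lambda\le\eta$ we have $n_0/n=O(1/n+1/R)$. Hence the memorized fraction vanishes once $\gamma$ exceeds the harmful threshold $1/\sqrt{nd}$ by a polylogarithmic factor. Theorem 3.5 also permits $\lambda/\eta$ as large as $\sqrt{nR}$, up to such factors, so rejection does not require the first step to overwhelm the initialization.

*Proof sketch.* In the first epoch every point is fresh, and a martingale argument shows that the signal dominates after about $n_0$ points. For later epochs, a maximal inequality for increasing vector sequences shows that few points ever experience large interference. Conversely, each of the first $cn_0$ points has a constant chance of being corrupt and activating a matching neuron, and such a point is eventually fitted. See Appendix E.

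### 3.4 Comparison of results

The table takes $\varepsilon$ fixed and $\gamma\lesssim1/n$. It omits logarithms and, in the last column, powers of $m$.

| | Xu & Gu (2023) | George et al. (2023), benign case | Theorem 3.1 | Theorem 3.5 |
|---|---|---|---|---|
| Optimizer | GD | GD | SGD | SGD |
| Loss | logistic | hinge | both, and others | hinge |
| $d\gtrsim$ | $n^2$ | $n^2$ | $n^2$ | $n$ |
| $\gamma\gtrsim$ | $1/\sqrt{nd}$ | $1/\sqrt d$ | $1/\sqrt{bd}$ | $1/\sqrt{nd}$ |
| Noise rate | $\le c$ | $\le c$ | $<1/2$ | $<1/2$ |
| Corrupt labels fitted | all | all | the first batch | $\lesssim n_0$ |

## 4 Conclusion

Whether a shallow ReLU network overfits depends on the batch size as well as the signal strength. Where GD overfits benignly, SGD can use its earliest examples to screen all later ones, and it then generalizes as if the corrupt points had been removed.

**Limitations and future work:** the output weights are fixed, there are no biases, and (1) requires the classes to be negatively correlated. The effect also relies on the ReLU having zero slope on negative inputs, since with a leaky ReLU and the hinge loss SGD fits any linearly separable sample (Brutzkus et al., 2018). Our exact description requires near orthogonality, and we have not optimized the powers of $m$ in Theorem 3.5. Trained output weights and deeper networks remain open.

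## Appendix A. Properties of the data and network at initialization

For a unit vector $v$, the variable $\langle\xi,v\rangle$ has density $c_d(1-u^2)^{(d-3)/2}$, where $c\sqrt d\le c_d\le\sqrt d$. It satisfies the cap bound (Ball, 1997, Lemma 2.2)
$$\mathbb P(\langle\xi,v\rangle\ge u)\le\exp(-du^2/2),\qquad u\ge0.\tag{5}$$
Call an event *negligible* if its probability is at most $2\exp(-8L)$. For example, $|\langle\xi,v\rangle|>\rho$ is negligible. By Hoeffding (1963), so is a deviation of $2\sqrt{nL}$ from the mean in a sum of at most $n$ indicators, independent or sampled without replacement. Each proof discards $O((nmd)^2)$ negligible events, of total probability less than $\delta/4$.

**Lemma A.1.** *Under Assumption 1, with probability at least $1-\delta/2$:*

1. *$|h_{ij}^{(0)}|\le\lambda\rho$ for all $i,j$, and $|\langle\xi_i,\xi_l\rangle|\le\rho$ for $i\ne l$. Hence $|\langle x_i,x_l\rangle|\le\omega/n$ for $i\neq l$, and the Gram matrix of the $\xi_i$ has spectrum in $[1-\omega,1+\omega]$.*
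2. *Every point initially activates at least $m/3$ matching neurons.*
3. *For every $j$, $\ \mathbb E_z\big|\mathbb P(\langle w_j^{(0)},x\rangle>0\mid z,w_j^{(0)})-\frac12\big|\le\sqrt\omega$.*

*Proof.* Statement 1 follows from (5) and Gershgorin's theorem. The count in Statement 2 is binomial with parameters $(m,1/2)$, so that statement fails with probability at most $n\exp(-m/18)$.

For Statement 3, write $w_j^{(0)}$ as a positive multiple of a standard Gaussian vector $(G,G')\in\mathbb R^r\times\mathbb R^d$. By the density bound, the expectation is at most $\sqrt{2\gamma d}\,\mathbb E_z|\langle G,z\rangle|/\|G'\|$. The function $G\mapsto\mathbb E_z|\langle G,z\rangle|$ is $1$-Lipschitz with mean at most $1$. By Gaussian concentration, outside negligible events it is at most $5\sqrt L$, and $\|G'\|\ge\sqrt d/2$. This gives the bound $15\sqrt{\gamma L}\le15\sqrt{\omega L/n}\le\sqrt\omega$. ∎

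Let $\mathbb E_0$ denote expectation given the initialization and the permutations. Call $K\in\mathbb R^n$ *local with bound $V$* if each $K_l$ depends only on these and on $(z_l,\bar y_l,\xi_l,\beta_l)$, and $|K_l|\le V_l$, where $V$ depends only on the permutations.

**Lemma A.2.** *Let $K$ be local with bound $V$. On the event of Lemma A.1, outside $n+1$ negligible events,*
$$\Big\|\sum_l\big(K_ly_lz_l-\mathbb E_0[K_ly_lz_l]\big)\Big\|\le5\sqrt L\,\|V\|,\qquad \max_i\Big|\Big\langle\xi_i,\sum_{l\ne i}K_ly_l\xi_l\Big\rangle\Big|\le2\rho\|V\| .$$

*Proof.* The first norm has conditional mean at most $\|V\|$. It changes by at most $2V_l$ when sample $l$ is replaced, so McDiarmid's inequality gives the first bound. The second sum is independent of $\xi_i$, and on the event of Lemma A.1 its norm is at most $2\|V\|$. Apply (5). ∎

## Appendix B. Supporting lemmas

Put $e_0=\lfloor1/(10\kappa)\rfloor$. Under Assumption 1 we have $\eta m(e_0+1)\le1/5$. The bounds on $Q$ therefore give
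$$0.9\,\eta e\le a_e\le\eta e\quad(e\le e_0+1),\qquad \eta\le12\kappa a_e\quad(e>e_0).\tag{6}$$

The next lemma describes the coefficients of a point whose fields are small. It needs no smoothness of $g$.

**Lemma B.1.** *Fix $i$ and $t$, and suppose $|F_{ij}^{(s)}|\le\Phi$ for all $j$ and all $s<t$. Let $A_i$ be the sum of $\alpha_{ij}^{(t)}$ over the matching neurons. Let $U_i$ be $\eta$ times the number of pairs $(s,j)$ such that $s<t$, $j$ matches $i$, and $i$ is visited and activates $j$ at step $s$. Then*
$$\alpha_{ij}^{(t)}\le\Phi+2\eta\ \text{ for non-matching } j,\qquad |A_i-Q(U_i)|\le2m(\Phi+\eta).$$

*Proof.* A non-matching neuron is activated only when $\alpha_{ij}<F_{ij}$, and an update adds at most $2\eta$. This proves the first bound.

For the second, suppose a visit changes $(A_i,U_i)$ from $(A,U)$ to $(A',U')$, and put $\Delta=U'-U\le\eta m$. By (3), the margin $q=y_if$ at this visit satisfies
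$$|q-A|\le\sum_j|F_{ij}|\le2m\Phi .\tag{7}$$
Moreover
$$A'-A=\Delta g(q),\qquad \Delta g(Q(U'))\le Q(U')-Q(U)\le\Delta g(Q(U)).$$

If $A-2m\Phi\ge Q(U')$, then $g(q)\le g(Q(U'))$, so $A-Q(U)$ does not increase. Otherwise $A'-Q(U')\le2m\Phi+2\eta m$.

If $A+2m\Phi\le Q(U)$, then $g(q)\ge g(Q(U))$, so $A-Q(U)$ does not decrease. Otherwise $A'-Q(U')\ge-2m\Phi-\eta m$.

Induction from $A=U=0$ finishes the proof. ∎

## Appendix C. Memorization of the first batch

Assume the hypotheses of Theorem 3.1. Define
$$\sigma_{lj}=\mathbb 1(h_{lj}^{(0)}>0),\qquad \chi_{lj}=\mathbb 1(y_l=p_j)\big[\mathbb 1(l\in\mathcal S_T)+\mathbb 1(l\in\mathcal S_F\cap B)\,\sigma_{lj}\big],\qquad m_l=\sum_j\chi_{lj}.$$
Call $j$ a *carrier* of $l$ if $\chi_{lj}=1$. On the event of Lemma A.1, $m_l=m$ on $\mathcal S_T$, $\ m_l\in[m/3,m]$ on $\mathcal S_F\cap B$, and $m_l=0$ otherwise.

We prove the following by induction on $t\ge1$.

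- **(H$_t$)** For all $i,j$, $\ 0<p_j\bar y_iF_{ij}^{(t)}\le4\kappa a_{e(t)}$.
- **(P$_t$)** At step $t$, the matching neurons activated by each point are exactly its carriers.

Condition (4) gives $\rho\le\kappa$, so also $|F_{ij}^{(0)}|\le\eta\rho\le4\kappa a_1$. We will use the identity
$$p_j\bar y_iF_{ij}=p_j\bar y_ih_{ij}^{(0)}+\gamma\,\bar y_i\Big\langle z_i,\sum_{l\ne i}\alpha_{lj}y_lz_l\Big\rangle+(1-\gamma)\,\bar y_i\Big\langle\xi_i,\sum_{l\ne i}\alpha_{lj}y_l\xi_l\Big\rangle.\tag{8}$$

### C.1 The predicted activations

The table predicts whether $l$ activates $j$ at its first visit, its second visit, and each later visit in the first $e_0$ epochs. Here $\sigma=\sigma_{lj}$.

| Pair $(l,j)$ | $l\in B$ | $l\notin B$ |
|---|---|---|
| clean, matching | $\sigma,\ 1,\ 1$ | $1,\ 1,\ 1$ |
| clean, non-matching | $\sigma,\ 0,\ 0$ | $0,\ 0,\ 0$ |
| corrupt, matching | $\sigma,\ \sigma,\ \sigma$ | $0,\ 0,\ 0$ |
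| corrupt, non-matching | $\sigma,\ 1-\sigma,\ 0$ | $1,\ 0,\ 0$ |

Fix $t\ge1$ with $e(t)\le e_0$. There are at most $1/(10\gamma b)\le\sqrt d$ such $t$. Let $V_l$ be the number of visits to $l$ before step $t$, and let $K_{lj}$ be the sum of the table entries over these visits. The vector $(K_{lj})_l$ is defined without reference to the trajectory, and it is local with bound $V$. With $\tau=tb$,
$$\sum_lV_l=\tau,\qquad\|V\|\le2\tau/\sqrt b .\tag{9}$$
Indeed, $\|V\|=\sqrt\tau$ in the first epoch, and afterwards $\|V\|\le e(t)\sqrt n\le2\tau/\sqrt n$.

We work on the following event, which has probability at least $1-\delta$.

- The conclusions of Lemma A.1 hold.
- The conclusions of Lemma A.2 hold for all the vectors $(K_{lj})_l$. They also hold, with $V_l=1$, for the vectors $(\chi_{lj}\mathbb 1(m_l\le k))_l$, $k\le m$, and $(\chi_{lj}\mathbb 1(l\in\mathcal S_T))_l$.
- The sizes of $\mathcal S_T$ and $\mathcal S_F\cap B$ are within $2\sqrt{nL}$ of their means.
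- In each of epochs $2,\dots,e_0$ and for every $k$, the first $k$ batches contain at most $kb^2/n+2\sqrt{nL}$ points of $B$.

**Lemma C.1.** *If $t\ge 1$ and $e(t)\le e_0$, then $\bar y_i\langle z_i,\sum_{l\ne i}K_{lj}y_lz_l\rangle\ge\theta\nu\tau/8$ for all $i,j$.*

*Proof.* Fix $(z,\bar y)$ in the support. For a visit to $l$ with table entry $\psi$, we bound $\bar y\langle z,\mathbb E_0[\psi y_lz_l]\rangle$ from below using (1).

- For a first visit with $l\notin B$, we have $\psi=\mathbb 1(\bar y_l=p_j)$. The expectation is $\theta p_j\mu_{p_j}$, which gives at least $\theta\nu$.
- For a first visit with $l\in B$, we have $\psi=\sigma_{lj}$. By Lemma A.1(3), the expectation is within $\theta\sqrt\omega$ of $\theta(\mu_1-\mu_{-1})/2$, which gives at least $\theta\nu/2$.
- For a later visit, $\psi=\mathbb 1(l\in\mathcal S_T,\ y_l=p_j)$ unless $l\in\mathcal S_F\cap B$. This gives at least $\nu/2-\varepsilon\mathbb 1(l\in B)$.

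Later visits occur only if $\tau>n$. At most $(\tau-n)b/n+2\sqrt{nL}$ of them are to $B$, and $\sqrt{nL}\le\tau\sqrt{L/b}$. Since $\varepsilon b/n\le\nu/4$, the sum over all visits is at least $\theta\nu\tau/4-2\tau\sqrt{L/b}$.

This holds throughout the support, and so at $(z_i,\bar y_i)$. By Lemma A.2 and (9), removing the expectation and the term $l=i$ costs at most $12\tau\sqrt{L/b}$. Now use $\theta^2b\ge CL$. ∎

### C.2 Early training

**Lemma C.2.** *(H$_t$) and (P$_t$) hold whenever $t\geq1$ and $e(t)\le e_0$.*

*Proof.* Assume (H$_s$) for $1\le s<t$. Before step $t$, every field has size at most $4\kappa\eta e_0\le0.4\eta$, and every coefficient is at most $2\eta e_0$. So every margin has size at most $3m\eta e_0\le\theta\kappa$. Each update so far has therefore had weight $g\in[1-\theta\kappa,1+\theta\kappa]$.

In particular, a nonzero coefficient is at least $\eta/2$ and exceeds the field in size. By (3), the following rule holds at steps $1\le s<t$:

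> If $\alpha_{lj}=0$, then $l$ activates $j$ iff $\bar y_l=p_j$. If $\alpha_{lj}>0$, then $l$ activates $j$ iff $y_l=p_j$.

Together with the activations $\sigma_{lj}$ at step $0$, this rule produces the table. Hence $|\alpha_{lj}^{(t)}-\eta K_{lj}|\le\theta\kappa\eta V_l$.

Replacing $\alpha$ by $\eta K$ changes (8) by at most $(\omega/n)\theta\kappa\eta\tau=\omega\theta\eta\gamma\tau$. After this replacement, the middle term lies in $[\theta\nu\eta\gamma\tau/8,\ \eta\gamma\tau]$ by Lemma C.1. By Lemma A.2 and (9), the other two terms have total size at most
$$\eta\rho+\frac{4\eta\rho\tau}{\sqrt b}\le20\sqrt{\frac{L}{\theta^2b\gamma^2d}}\;\theta\eta\gamma\tau .$$
Condition (4) and $\omega\le c$ now give $0<p_j\bar y_iF_{ij}^{(t)}\le2\eta\gamma\tau\le4\kappa a_{e(t)}$, which is (H$_t$). The rule then holds at step $t$ too, and gives (P$_t$). ∎

### C.3 Late training

**Lemma C.3.** *If $e=e(t)>e_0$, then (H$_t$) and (P$_t$) hold, and*
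$$\alpha_{lj}^{(t)}=\chi_{lj}\frac{Q(\eta m_le)}{m_l}+O(\kappa a_e),\tag{10}$$
$$\Big\|\sum_l\alpha_{lj}^{(t)}y_lz_l-(1-\varepsilon)\,n\,a_e\,p_j\mu_{p_j}\Big\|\le C\zeta na_e.\tag{11}$$
*The main term of (10) is read as zero when $m_l=0$.*

*Proof.* Assume (H$_s$) and (P$_s$) for $1\le s<t$. Lemma B.1 applies with $\Phi=4\kappa a_e$, and $\Phi+\eta=O(\kappa a_e)$ by (6). This gives (10) for non-matching pairs. Matching neurons that are not carriers have coefficient zero.

Point $l$ has been visited $e-1$ or $e$ times, and it has activated all its carriers at every visit except possibly one at step $0$. So $|U_l-\eta m_le|\le2\eta m$, and its coefficients on its carriers differ by at most $2\eta$. When $m_l>0$ we have $m_l\ge m/3$, and Lemma B.1 gives (10) for the carriers.

By concavity and monotonicity of $Q$, the function $k\mapsto Q(\eta ke)/k$ is nonincreasing on $[m/3,m]$ with values in $[a_e,3a_e]$. The main term of (10) is thus $\chi_{lj}a_e$ on $\mathcal S_T$ and at most $3a_e$ on $\mathcal S_F\cap B$. By Lemma A.2, the left side of (11) is at most
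$$a_e\big(5\sqrt{nL}+3|\mathcal S_F\cap B|+C\kappa n\big)\le C\zeta na_e .$$

The same monotonicity writes the main term of (10) as a nonnegative combination of the vectors $(\chi_{lj}\mathbb 1(m_l\le k))_l$, with total weight at most $3a_e$. These vectors do not depend on $t$. By Lemma A.2, the main term therefore contributes at most $6\rho\sqrt n\,a_e=24\sqrt{L/R}\,\kappa a_e$ to the last term of (8). The remainder in (10) contributes at most $n\rho\cdot C\kappa a_e\le C\omega\kappa a_e$.

Finally, $|h_{ij}^{(0)}|\le12\rho\kappa a_e$, and omitting $l=i$ from the signal sum changes (8) by at most $4\kappa a_e/n$. Consequently
$$p_j\bar y_iF_{ij}^{(t)}=\kappa a_e\Big[(1-\varepsilon)\,p_j\bar y_i\langle z_i,\mu_{p_j}\rangle+O\big(\zeta+\sqrt{L/R}\big)\Big].$$
The bracket lies in $[\nu/4,2]$, which proves (H$_t$).

A carrier has coefficient at least $(1-C\kappa)a_e>4\kappa a_e$, so it is activated. Any other matching pair has a corrupt point, a zero coefficient and a negative field. This proves (P$_t$). ∎

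### C.4 Proof of Theorem 3.1

Statement 1 follows from (P$_t$). For $i\in\mathcal S_T\cup B$ and $e=e(t)>e_0$, equations (7) and (10) give
$$y_if(t,x_i)\ge\tfrac m3(1-C\kappa)a_e-8m\kappa a_e\ge ma_e/4,$$
which is Statement 2. For the logistic loss this margin tends to infinity.

For the hinge loss $a_e\le1/m$, so the coefficients are bounded and training terminates. Points of $\mathcal S_T\cup B$ activate a neuron and hence have zero loss. The others have positive loss and hence activate no neuron. ∎

### C.5 Proof of Theorem 3.2

Let $e=e(t)>e_0$, and condition on the signal and label of the test point. By (11) and $\lambda\le12\kappa a_e$,
$$\langle w_j^{(t)},x\rangle=\kappa a_e\big[(1-\varepsilon)\langle z,\mu_{p_j}\rangle+O(\zeta)\big]+\sqrt{1-\gamma}\,\langle v_j,\xi\rangle,$$
where $v_j\in\mathbb R^d$ is the noise block of $w_j^{(t)}$. By (10) and Lemma A.1(1), $\|v_j\|\le C\sqrt n\,a_e$. Thus (5) gives
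$$\mathbb P\big(p_j\bar y\langle w_j^{(t)},x\rangle\le0\big)\le\exp(-c\kappa^2d/n)=\exp(-cR).$$
If this event occurs for no $j$, then $\bar yf>0$. Since $R\ge CL$, a union bound proves the second inequality of the theorem.

For the first, pair neuron $2k$ with neuron $2k-1$. As $\phi$ is nondecreasing, $\bar yf<0$ forces $\bar y\langle w_{2k}-w_{2k-1},x\rangle<0$ for some $k$. The signal part of this inner product is at least $(1-C\zeta)(1-\varepsilon)\nu_*\kappa a_e$. The two neurons carry disjoint sets of points, so
$$\|v_{2k}-v_{2k-1}\|\le2\lambda+\sqrt{1+\omega}\,a_e\Big(\sqrt{|\mathcal S_T|+9|\mathcal S_F\cap B|}+C\kappa\sqrt n\Big)\le(1+C\zeta)\,a_e\sqrt{(1-\varepsilon)n}.$$
By (5), each pair fails with probability at most $\exp(-(1-C\zeta)(1-\varepsilon)\nu_*^2R/2)$. The union bound costs a factor $m\le\exp(\zeta R)$, which is absorbed by enlarging $C$. ∎

## Appendix D. Full-batch gradient descent

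Here $b=n$, so $e(t)=t$. We work under Assumption 1, on the event of Lemma A.1.

**Lemma D.1.** *For all $t\ge1$ and all $i,j$, $|F_{ij}^{(t)}|\le\Phi_t:=12\omega a_t$. Every initially active matching pair remains active.*

*Proof.* We use induction, noting that $|F_{ij}^{(0)}|\le\eta\rho\le\omega a_1$. If the claims hold before step $t$, then $U_i\in[\eta mt/3,\eta mt]$, and Lemma B.1 gives
$$Q(\eta mt/3)-2m(\Phi_t+\eta)\le A_i\le ma_t+2m(\Phi_t+\eta).\tag{12}$$
The initially active matching neurons of $i$ share one coefficient $\alpha_i^*$, which is the largest among its matching neurons. Thus $A_i/m\le\alpha_i^*\le3A_i/m$.

Since $\eta\le a_t/0.9$, (12) and Lemma B.1 bound every coefficient by $11a_t$. Hence $|F^{(t)}_{ij}|\le12\omega a_t$.

The first step gives $\alpha_i^*\ge\eta/2$, while (12) and concavity give $\alpha_i^*\ge a_t/3-2\Phi_t-2\eta$. Averaging these with weights $4/5$ and $1/5$ yields $\alpha_i^*\ge a_t/15-2\Phi_t/5>\Phi_t$. So these pairs are active at step $t$. ∎

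### D.1 Proof of Theorem 3.3

For the hinge loss, the coefficients are bounded and every point stays active, so training terminates at zero loss. For the logistic loss, (7) and (12) show that all margins diverge.

Put $Q_t=ma_t$. For both losses $Q(\eta mt/3)/Q_t\to1$, and $Q_t\ge1$ for large $t$. Also $m\lambda\le m\eta\le\kappa^2$. Hence for large $t$ we have $A_i=(1+O(\omega))Q_t$, and the non-matching coefficients are $O(\omega a_t)$.

*Statement 1.* Let
$$w=\sum_jp_jw_j^{(t)}=\sum_jp_jw_j^{(0)}+\sum_iD_iy_ix_i,\qquad D_i=\sum_j\alpha_{ij}^{(t)}=(1+O(\omega))Q_t.$$
Then $f(t,x)-f(t,-x)=\langle w,x\rangle$. Since $(x,\bar y)$ and $(-x,-\bar y)$ have the same law,
$$\mathbb P(\bar yf<0)\ge\tfrac12\,\mathbb P(\bar y\langle w,x\rangle<0).$$

Outside a negligible event, $\sum_i\beta_i\le\theta n+4\sqrt{nL}$. The signal part of $\bar y\langle w,x\rangle$ is then at most $\kappa Q_t(\theta+C\omega+C\sqrt{L/n})$. By Lemma A.1(1), the noise block of $w$ has norm at least $(1-C\omega)Q_t\sqrt n$. The probability on the right is therefore at least $\mathbb P(\langle\xi,v\rangle>u)$, where $v$ is a unit vector and
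$$u=\big(\theta+C\omega+C\sqrt{L/n}\big)\gamma\sqrt n .$$
Integrate the density over $[u,u+d^{-1/2}]$, an interval contained in $[0,3\omega]$. This gives the lower bound $c\exp\big(-(1+C\omega)(u\sqrt d+1)^2/2\big)$, which implies Statement 1.

*Statement 2.* We have $\pi\le1/20$ and $\varepsilon\ge10\nu$. By Lemma A.1(3) and Hoeffding's inequality, outside negligible events each neuron is initially activated by at least $0.45\varepsilon n$ matching points with $\bar y_l=1$. Their coefficients are at least $(1-C\omega)a_t$. Likewise, at most $0.11\varepsilon n$ points have $\bar y_l=-1$, and their coefficients are at most $(3+C\omega)a_t$.

A matching point enters $w_j$ as $\alpha_{lj}x_l$. So the signal coordinate $w_{j,1}$ of *every* neuron satisfies
$$\sqrt\gamma\,w_{j,1}\ge(0.45\varepsilon-0.33\varepsilon-C\omega)\,\kappa a_t\ge0.1\,\varepsilon\kappa a_t .$$
The noise block has norm at most $C\sqrt n\,a_t$. By (5), a test point with $\bar y=-1$ activates a given neuron with probability at most $\exp(-cR)$. A union bound completes the proof. ∎

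## Appendix E. Any batch size

Here we use the balanced model and the hinge loss, so $a_e=\min\{\eta e,1/m\}$. Outside negligible events, $|h_{ij}^{(0)}|$, $|w_{j,1}^{(0)}|$ and $|\langle w_j^{(0)},(0,\xi_i)\rangle|$ are all at most $\lambda\rho$. Define
$$u_j=\gamma\sum_l\beta_l\alpha_{lj},\qquad M_{il}=y_l\big((1-\gamma)\langle\xi_i,\xi_l\rangle-\mathbb 1(i=l)\big).$$
Then (3) becomes
$$F_{ij}=h_{ij}^{(0)}+p_j\bar y_iu_j+p_j(M\alpha_j)_i .\tag{13}$$

### E.1 A maximal inequality

The following is the dyadic argument of Rademacher and Menshov, with monotonicity in place of orthogonality.

**Lemma E.1.** *Let $0=v_0\le v_1\le\dots\le v_T$ coordinatewise, and put $X_i=\max_k|(Mv_k)_i|$. Then $\|X\|\le(1+\lceil\log_2T\rceil)\,\|M\|\,\|v_T\|$.*

*Proof.* Repeat $v_T$ until $T$ is a power of two. Each $v_k$ is a sum of increments over dyadic intervals, with at most one interval of each length. The increments $\Delta$ of a given length are nonnegative and sum to $v_T$. Therefore
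$$\sum_i\max_\Delta(M\Delta)_i^2\le\|M\|^2\sum_\Delta\|\Delta\|^2\le\|M\|^2\|v_T\|^2 .$$
Sum over the lengths using the triangle inequality. ∎

### E.2 Proof of Theorem 3.5

Theorem 5.58 of Vershynin (2012) concerns $d\times n$ matrices, $d\geq n$, with independent, isotropic, sub-Gaussian columns of norm $\sqrt d$. It places all singular values within $C\sqrt n+v$ of $\sqrt d$ with probability at least $1-2\exp(-cv^2)$. We apply it to the columns $\sqrt d\,\xi_i$ with $v=\sqrt n$. With probability at least $1-\delta/2$, the Gram matrix of the $\xi_i$ is within $C\sqrt{n/d}$ of the identity, and so $\|M\|\le\gamma+C\sqrt{n/d}$.

Put $X_{ij}^{(t)}=\max_{s\le t}|(M\alpha_j^{(s)})_i|$ and $N_t=\max_j\|\alpha_j^{(t)}\|$. While $N_t\le5\sqrt n$, each $\alpha_j$ has changed at most $5n/\eta$ times. Lemma E.1 then gives
$$\|X_{\cdot j}^{(t)}\|\le\varrho N_t,\qquad \varrho:=C\Lambda\big(\gamma+\sqrt{n/d}\big)\le c/m^2 .\tag{14}$$

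**Step 1: termination.** Let $\Phi_i=\sum_j\max_{s\le t}|F_{ij}^{(s)}|$. By (7), point $i$ updates a matching neuron only when $A_i<1+\Phi_i$. It updates a non-matching neuron only when $\alpha_{ij}<\Phi_i$. Thus (13) gives
$$\alpha_{ij}^{(t)}\le1+\eta+\Phi_i\le1+\eta+2m\lambda+2m\gamma\sqrt nN_t+\sum_{j'}X_{ij'}^{(t)} .$$
If $N_t\le5\sqrt n$, taking norms yields $N_t\le2\sqrt n+2m(\kappa+\varrho)N_t$, and hence $N_t\le4\sqrt n$. One step increases $N_t$ by at most $\eta\sqrt n$, so $N_t\le4\sqrt n$ for all $t$. Training therefore terminates.

Since also $\alpha_{ij}^{(t)}\le\eta e(t)$, we obtain, with $Y_i=\sup_t\sum_jX_{ij}^{(t)}$,
$$N_t\le4m\sqrt n\,a_{e(t)},\qquad \alpha_{ij}^{(t)}\le\min\{\eta e(t),\,2+Y_i\},\qquad \|Y\|\le8m\varrho\sqrt n.\tag{15}$$

**Step 2: the first epoch.** A point $i$ visited after $\tau=tb$ other points is independent of the current weights. Outside negligible events, $|(M\alpha_j)_i|\le2\rho\eta\sqrt\tau$ at this visit. Then $|f(t,x_i)|\le m(\lambda+3\eta)<1$, so every activation at a first visit produces an update.

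Almost surely $w_j^{(0)}$ lies outside the span of the data, so $w_j^{(t)}\ne0$. The law of $x_i$ is symmetric, and $\beta_i$ is independent of $x_i$. Hence $\beta_i\mathbb 1(h_{ij}^{(t)}>0)$ has mean $\theta/2$ given the initialization and the earlier points. By Azuma's inequality, outside negligible events,
$$u_j^{(t)}\ge\theta\eta\gamma\tau/4\qquad\text{whenever } CL\le\tau\le n .$$
For $\tau\ge CLn_0$, this exceeds $\lambda\rho+2\rho\eta\sqrt\tau$. So every point $i>CLn_0+b$ has $p_j\bar y_iF_{ij}>0$ for all $j$ at its first visit. The hypothesis on $n$ also gives $\lambda\rho\le\theta\kappa\eta/50$.

**Step 3: the exceptional set.** Let $\mathcal E$ consist of the points $i\le CLn_0+b$, together with those for which $X_{ij}^{(t)}>\theta\kappa a_{e(t)}/50$ for some $j$ and $t\geq1$.

Split the epochs into $O(\Lambda)$ intervals on each of which $a_e$ varies by a factor of at most two. Apply (14) and (15) at the end of an interval, or in the limit for the last one. Each neuron and interval contributes at most
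$$C\varrho^2m^2n/\kappa^2\le Cm^2\Lambda^2\Big(\frac1n+\frac1{\gamma^2d}\Big)$$
points. Hence $|\mathcal E|=O(m^3\Lambda^3n_0)$, which is at most $cn/m^2$. Treating the cases $a_e=\eta e$ and $a_e=1/m$ separately, (15) gives
$$\Big(\sum_{i\in\mathcal E}(\alpha_{ij}^{(t)})^2\Big)^{1/2}\le c'\sqrt n\,a_{e(t)},\qquad\sum_{i\in\mathcal E}\alpha_{ij}^{(t)}\le c'na_{e(t)} .\tag{16}$$
Here $c'$ can be made arbitrarily small by the choice of constants in the hypotheses.

**Step 4: later epochs.** We claim that for $t\ge n/b$ and $e=e(t)$,
$$\theta\kappa a_e/20\le u_j^{(t)}\le3\kappa a_e .\tag{17}$$
By (13), this implies $0<p_j\bar y_iF_{ij}^{(t)}\le4\kappa a_e$ for $i\notin\mathcal E$. These field bounds also hold at the first visit to $i\notin\mathcal E$, by Step 2 and because $|u_j|\le\eta\kappa$ in the first epoch.

Suppose (17) holds at all steps in $[n/b,t)$. The points outside $\mathcal E$ have then behaved as follows.

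- A clean point has activated exactly its $m$ matching neurons at every visit. It updates them if their common coefficient is below $1/(2m)$, and does not if it is at least $1/m$. This coefficient therefore lies between $\min\{\eta(e-1),1/(2m)\}$ and $2a_e$. For $e\ge3$, it has grown by at least $a_e/3$ since the end of the first epoch.
- A corrupt point has never updated a matching neuron. Its other coefficients were $\eta$ at the end of the first epoch, and are now at most $\eta+4\kappa a_e$.

Outside negligible events, each class contains at least $n/5$ clean points not in $\mathcal E$. Starting from $u_j^{(n/b)}\ge\theta\eta\kappa/4$ and using (16),
$$u_j^{(t)}\ge\frac{\theta\eta\kappa}4+\mathbb 1(e\ge3)\frac{\kappa a_e}{15}-(4\kappa+c')\kappa a_e\ge\frac{\theta\kappa a_e}{20},\qquad u_j^{(t)}\le(2+c')\kappa a_e .$$
This proves (17).

**Step 5: conclusion.** At termination, clean points outside $\mathcal E$ activate a neuron and so have zero loss. Corrupt points outside $\mathcal E$ activate no matching neuron, so they have positive loss and activate no neuron at all. This is Statement 1.

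Now take $t$ so large that $a_e=1/m$. For a test point, the signal part of $p_j\bar y\langle w_j,x\rangle$ is at least $u_j-\lambda\rho\ge c\kappa/m$. By Step 4 and (16), the noise block of $w_j$ has norm at most $C\sqrt n/m$. Hence (5) gives $\mathbb P(\bar yf\le0)\le2m\exp(-cR)$. Since $R\ge n/n_0\ge Cm^5\Lambda^3$, Statement 2 follows. ∎

### E.3 Proof of Theorem 3.6

Outside negligible events, $|\langle\xi_i,\xi_l\rangle|\le\rho$ for $i\ne l$. Let $D_i=\sum_j\alpha_{ij}^{(t)}$, and let $\Phi_i$ be as in Step 1 above. The argument there gives $D_i\le1+2m\eta+2\Phi_i$, while (3) gives $\Phi_i\le2m\lambda+\omega\max_lD_l$. The coefficients are therefore bounded, and training terminates.

Suppose point $i$ activates a matching neuron at one of its visits. From this visit to its next, every other point is visited at most twice, so each field of $i$ changes by at most $2\omega\eta$. If $i$ has positive loss, its coefficient on that neuron grows by $\eta>2\omega\eta$. If it has zero loss, some matching neuron has $h_{ij}\ge1/m>2\omega\eta$. In both cases $i$ activates a matching neuron at its next visit. By induction it has zero loss at termination.

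It remains to count corrupt points that activate a matching neuron at their first visit. We may assume $n\ge L$, since otherwise the bound is vacuous. Fix a small constant $c_0$, and consider a step $t$ of the first epoch with $tb\le c_0n_0$. Either $t=0$ or $b\le c_0n_0$, so in both cases $tb\le2c_0(n_0-b)$.

Let $k\le tb$ be the number of updates received so far by neuron $2$, and let $v_2$ be its noise block. Then
$$\sqrt\gamma\,|w_{2,1}|\le\sqrt\gamma\lambda\rho+\eta\gamma k,\qquad \|v_2\|^2\ge(1-\rho^2)\lambda^2+\frac{\eta^2k}{2}-2\eta k\lambda\rho\ge\frac{\lambda^2+\eta^2k}{4} .$$
It follows that
$$\frac{\sqrt{\gamma d}\,|w_{2,1}|}{\|v_2\|}\le8\sqrt{\gamma L}+2\gamma\sqrt d\,\min\Big\{\sqrt k,\frac{\eta k}\lambda\Big\}\le8\sqrt\omega+C\sqrt{c_0}.$$
By the density bound, a fresh point with $\bar y=-1$ activates this neuron with probability at least $1/4$.

Thus, given the past, each of the first $N=\min\{\lceil c_0n_0\rceil,n\}$ points has probability at least $\varepsilon/8$ of being corrupt and activating a matching neuron. This estimate uses the inner product bounds only for the initialization and the earlier points. Set the corresponding indicator to $1$ whenever those bounds fail, so that the estimate holds on every history. By Azuma's inequality, outside negligible events the number of such points is at least
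$$\varepsilon N/8-C\sqrt{NL}\ge\varepsilon N/16-CL .\qquad∎$$
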